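# Mean-Square Wireless Control by Feedback to Slow Mobile Agents: Asymptotic Feasibility and Cost for Invertible Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile agents on a factory floor shadow the wireless channel shared by several control loops. Wang, Li, Zhu, Chen and Guan planned their motion in advance, under a slot-by-slot Lyapunov inequality, by solving one minimum-mean cycle problem. We study the closed-loop problem, in which the agents may react to packet outcomes and plant states and each loop must attain a prescribed mean-square decay rate. Assume that the motion graph is strongly connected, the plant matrices are invertible, and the same packet outcomes are possible in every position. If the agents move once every $\tau$ slots, then feasibility is determined, up to a margin $O(1/\tau)$, by a family of minimum-mean cycle problems weighted by joint moment Lyapunov exponents. On the feasible side of this margin, the optimal average cost is given, up to an error vanishing as $\tau\to\infty$, by a linear program that contains only almost-sure Lyapunov exponents. Feedback from acknowledgments attains both limits. If the two matrices of each loop are simultaneously diagonalizable, the margin and the error are zero and the assumption on outcomes can be dropped, which covers the joint design of scheduling and motion. For general invertible matrices, feasibility is undecidable at every fixed $\tau$, even with one loop.

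## 1. Introduction

### 1.1 Background and motivation

Vehicles and cranes alter the packet loss probabilities of nearby wireless links [8, 14]. A mobile agent system (MAS) is therefore an actuator for the channel of a multiloop wireless control system (WCS). It is a slow actuator, because many packets are sent during one move, and a shared one, because a position that favors one loop may harm another.

Wang et al. [18] modeled these features by a finite state transition graph for the MAS, with $\tau$ transmission slots per transition. They minimized the average cost over input sequences under which a given quadratic Lyapunov function of every loop eventually contracts in expectation at every slot. This confines the agents to positions that are good for all loops at once.

The underlying question is which control performance can be obtained by moving the agents, and at what cost. To answer it, the Lyapunov inequality has to be replaced by the mean-square decay that it certifies. The agents must also be allowed to respond to what happens in the loops. Second moments are dominated by rare bursts of losses, and an agent that learns of such a burst can move out of the way. This paper treats the problem with both changes.

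### 1.2 Related work

The Lyapunov requirement in [18] follows Gatsis et al. [6], who noted the difficulty of designing directly for mean-square stability. Hu et al. [7, 8] modeled the vehicle as a Markov decision process and optimized under sufficient stability conditions. Kundu and Quevedo [12] studied periodic schedules. Wu et al. [19] used matrix inequalities to synthesize stationary policies for jump linear systems driven by a Markov decision process. These works do not bound what arbitrary causal policies can achieve.

The closest result on the benefit of feedback is due to Xu, Mo and Xie [20]. They showed that adaptively scheduling the modes of a plant over a fixed lossy channel enlarges the mean-square stabilizability region, and they found that region in dimension two. Here the channel is controlled through a graph, motion has a cost, the dimensions are arbitrary, and the matrices of a loop need not commute. For deterministic switching, undecidability was obtained from matrix mortality by Tsitsiklis and Blondel [17] and by Jungers and Mason [9]. Those reductions use singular matrices and exact control of the switching signal, and neither is available here.

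Several of our tools are borrowed. Passing to the identity component of a Zariski closure, in order to control several matrix norms at once, follows Bochi and Morris [2]. The stationary-measure argument in Lemma 3 is that of Furstenberg and Kifer [5]. Reducing a vector objective to weighted scalar ones is Blackwell's idea [1], and our weights resemble the exponential rule of queueing theory [16]. Normal and emergency modes are used for moment stabilization in [11]. Section 5 builds on Mikhailova's fiber product [13].

### 1.3 Contributions

All results assume a strongly connected motion graph and invertible plant matrices. Except in Corollary 1, the set of possible packet outcomes must not depend on the agents' position.

- We define a number $\Delta$ through minimum-mean cycle problems indexed by a simplex. The prescribed rates are unattainable by any causal policy if $\Delta>C_0/\tau$. They are attained using acknowledgments alone if $\Delta<-C_0/\tau$. The constant $C_0$ depends only on the plants and the channel laws (Theorems 1 and 2).
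- In the second case, the optimal cost approaches the value of a linear program as $\tau\to\infty$ (Theorem 3). Its constraints involve only almost-sure growth rates. Thus, in this limit, moments decide whether the requirement can be met but do not enter its price.
- For simultaneously diagonalizable pairs, including scalar plants, both statements hold at every $\tau$ with zero margin and zero error (Corollary 1). For these plants, and apart from the boundary $\Delta=0$, this solves the mean-square version of the scheduling and motion co-design problem proposed in the conclusion of [18].
- For general matrices and each fixed $\tau$, no algorithm distinguishes decay at rate $1/2$ from unavoidable growth at rate $2$ (Theorem 4).

Section 2 gives the model. Section 3 proves the necessary conditions, and Section 4 constructs the policy. Section 5 proves undecidability. An example and the conclusion follow in Sections 6 and 7. Logarithms are natural, and norms are Euclidean or the induced operator norms unless indicated. The letters $b$ and $C$ denote positive constants whose values may change between occurrences.

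## 2. System model and problem formulation

### 2.1 Multiloop WCS

Loop $i\in\{1,\dots,q\}$ has state $x_i(l)\in\mathbb R^{n_i}$ and evolves as

$$x_i(l+1)=A_{i,\lambda_i(l)}\,x_i(l)+\xi_i(l).\tag{1}$$

The outcome $\lambda_i(l)$ is $1$ if the packet of slot $l$ is delivered and $0$ otherwise. Thus $A_{i,1}=A_{c,i}$ is the closed-loop matrix and $A_{i,0}=A_{o,i}$ is the open-loop matrix. The noise is i.i.d. with mean zero and covariance $\Xi_i$, and is independent of the channel randomness.

### 2.2 MAS and state-dependent fading channel

The MAS is a finite directed graph $G=(\mathcal V,\mathcal E)$, with loops and parallel edges allowed. Vertices are safe joint states, and edges are admissible inputs leading to safe states. The initial vertex is $\alpha_0$.

At slot $\tau k$ the MAS chooses an edge $e_k$ leaving its current vertex. Given the past and this choice, the next $\tau$ outcome vectors $\lambda(l)\in\{0,1\}^q$ are independent with law $\pi_{e_k}$. Their coordinates may be dependent, as they are under collisions. Edge $e$ costs $c_e$ per slot. The model of [18] is the case in which $\pi_e$ depends only on the tail of $e$ and $c_e$ is their joint stage cost divided by $\tau$.

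**Assumption 1.**

- (a) $G$ is strongly connected and has at least one edge.
- (b) All $A_{c,i}$ and $A_{o,i}$ are invertible.
- (c) The laws $\pi_e$ have the same support $\Sigma\subseteq\{0,1\}^q$.

Part (c) says that shadowing changes the probabilities of the outcomes without making any of them impossible.

### 2.3 Problem formulation

A *policy* chooses $e_k$, possibly at random, from the entire history up to slot $\tau k$, including the plant states. An *acknowledgment policy* is a deterministic function of past outcomes only.

**Definition 1.** A policy *achieves* $\rho\in(0,1)^q$ if there is a constant $C$ such that

$$\mathbb E\|x_i(l)\|^2\le C\big(\rho_i^{\,l}\|x_i(0)\|^2+\operatorname{Tr}\Xi_i\big)\tag{2}$$

for all $i$, $l$, initial states and noise laws, including zero noise.

Iterating the Lyapunov inequality of [18] gives (2), so every input sequence that is feasible there achieves $\rho$.

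The cost of a policy is the supremum, over initial states and noise laws, of
$$\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\,c_{e_k}.$$
Let $J^*$ be the infimum of this cost over policies achieving $\rho$, and let $J^*_{\rm ack}\ge J^*$ be the infimum over acknowledgment policies achieving $\rho$. The problem is to decide whether $\rho$ is achievable and to find $J^*$.

## 3. Feedback wireless control as a family of minimum-mean cycle problems

Assumption 1 is in force throughout this section.

### 3.1 Modes and their exponents

A plant may have invariant subspaces, or finitely many subspaces that the outcomes permute. Agents that observe the outcomes can attend to these parts separately, so we first identify them.

For $\sigma\in\Sigma$, put $A_\sigma=\operatorname{diag}(A_{1,\sigma_1},\dots,A_{q,\sigma_q})$. For a word $w=\sigma^1\cdots\sigma^n$, put $A_w=A_{\sigma^n}\cdots A_{\sigma^1}$. Let $\mathcal G$ be the Zariski closure of all the $A_w$ among invertible complex matrices.

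We use the following standard facts [2, 3]. The set $\mathcal G$ is a group. Its identity component $\mathcal G^\circ$ is an irreducible variety and a normal subgroup of finite index, whose cosets are open in $\mathcal G$. Consequently, every coset contains some $A_w$, and the $A_w$ lying in $\mathcal G^\circ$ are Zariski dense in it.

Let $F=\mathcal G/\mathcal G^\circ$. Choose a representative $T_f$ of each coset $f$, with $T_{f_0}=I$ for $f_0=\mathcal G^\circ$. Write $f\cdot w$ for the coset $A_wf$, and set

$$g(f,w)=T_{f\cdot w}^{-1}A_wT_f\in\mathcal G^\circ .$$

Then $g(f,uw)=g(f\cdot u,w)\,g(f,u)$.

**Definition 2.** Choose bases of the spaces $\mathbb C^{n_i}$ in which $\mathcal G^\circ$ is block upper triangular with irreducible diagonal blocks. These blocks $B_1,\dots,B_m$ are the *modes*. If mode $j$ belongs to loop $i(j)$, put $r_j=\log\rho_{i(j)}$.

Let $\Theta$ be the probability simplex in $\mathbb R^m$. Let $\mathbb E_e$ denote expectation over a word $w$ of $n$ independent letters with law $\pi_e$. For $\theta\in\Theta$, define

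$$Z_n(e,\theta)=\max_f\mathbb E_e\prod_j\|B_j(g(f,w))\|^{2\theta_j},\qquad Y_n(e,j)=\max_f\mathbb E_e\log\|B_j(g(f,w))\|^2 .$$

Both $\log Z_n$ and $Y_n$ are subadditive in $n$. Hence

$$P_e(\theta)=\lim_n\frac{\log Z_n(e,\theta)}n,\qquad \chi_{e,j}=\lim_n\frac{Y_n(e,j)}n\tag{3}$$

exist and equal the corresponding infima. By invertibility they are bounded, uniformly in $\theta$. They describe a channel frozen at the law $\pi_e$: $P_e$ is a joint moment exponent, and $\chi_{e,j}$ is twice the top Lyapunov exponent of mode $j$. If each plant consists of a single mode, $B_j(g(f,w))$ can be replaced in these limits by the transition matrix of that plant.

Define the *feasibility index*

$$\Delta=\sup_{\theta\in\Theta}\Big[\min_{\mathcal C}\frac1{|\mathcal C|}\sum_{e\in\mathcal C}P_e(\theta)-\sum_j\theta_jr_j\Big],\tag{4}$$

where $\mathcal C$ ranges over the simple cycles of $G$ and $|\mathcal C|$ is the number of edges. The inner problem is a minimum-mean cycle problem [10].

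Let $\mathcal M$ be the set of probability vectors on $\mathcal E$ that conserve flow at each vertex. It is the convex hull of the uniform distributions on simple cycles. Define the linear program

$$L(t)=\min\Big\{\sum_e\mu_ec_e:\ \mu\in\mathcal M,\ \ \sum_e\mu_e\chi_{e,j}\le r_j+t\ \text{ for all }j\Big\}.\tag{5}$$

### 3.2 Growth during one move of the agents

A policy that sees the plant states may try to exploit directions in which they grow slowly. We show that this gains at most a bounded factor per move.

Let $\mathcal A$ be the linear span of $\mathcal G^\circ$, a unital algebra. We use the density theorem [4, Section 3.2]: if $W_1,\dots,W_k$ are pairwise nonisomorphic finite-dimensional simple complex $\mathcal A$-modules, then $\mathcal A\to\bigoplus_p\operatorname{End}(W_p)$ is onto.

**Lemma 1.** For each mode $j$ there is a quotient module $U_j$ of $\mathbb C^{n_{i(j)}}$, with a submodule $S_j\cong B_j$, having the following property. For all unit vectors $x\in U_j$ and $y\in S_j$, some $a\in\mathcal A$ satisfies $ax=y$ and $\|a\|\le C$.

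**Proof.** Take a quotient $U$ of least dimension that has $B_j$ as a composition factor. Let $S$ be any simple submodule of $U$. By minimality, $U/S$ has no factor isomorphic to $B_j$, so $S\cong B_j$. A second simple submodule would also be isomorphic to $B_j$ and would embed in $U/S$, which is impossible. Thus every nonzero submodule contains $S$.

The set $\mathcal I=\{a\in\mathcal A:aU\subseteq S\}$ is a two-sided ideal. By the density theorem, some element of $\mathcal A$ is the identity on $S$ and zero on every composition factor of $U/S$. A power of it belongs to $\mathcal I$. The submodule $\{x:\mathcal Ix=0\}$ therefore does not contain $S$, so it is zero.

It follows that $x\mapsto\max\{\|ax\|:a\in\mathcal I,\ \|a\|\le1\}$ is a norm on $U$. Hence an element of norm at most one sends any given unit $x$ to a vector of $S$ of length at least $b$. Since $\mathcal A$ maps onto $\operatorname{End}(S)$, a further element of bounded norm sends this vector to $y$. $\square$

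We give $U_j$ a Euclidean norm for which $S_j\cong B_j$ is an isometry.

**Lemma 2.** There is $b>0$ such that

$$\mathbb E_e\,\varphi\big((\|g(f,w)x_j\|)_j\big)\ \ge\ b\,\mathbb E_e\,\varphi\big((b\|B_j(g(f',w))\|)_j\big)\tag{6}$$

for all edges $e$, lengths $n$, cosets $f,f'$, unit vectors $x_j\in U_j$, and functions $\varphi:[0,\infty)^m\to[0,\infty)$ that are nondecreasing in each argument.

**Proof.** Let $\psi_1,\dots,\psi_m$ be nonzero linear forms on $\mathcal A$. None vanishes identically on $\mathcal G^\circ$, so by irreducibility neither does their product. The matrices $g(f',u)=T_{f'}^{-1}A_uT_{f'}$ with $A_u\in\mathcal G^\circ$ are dense in $\mathcal G^\circ$. The product is therefore nonzero at one of them. By compactness of the set of tuples of unit forms, a fixed finite set of such words always contains a word $u_1$ with

$$|\psi_j(g(f',u_1))|\ge b\|\psi_j\|\qquad\text{for all }j.\tag{7}$$

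For each pair $f,f'$, fix a word $u_0$ with $f\cdot u_0=f'$. The vectors $x_j'=g(f,u_0)x_j$ have length at least $b$.

Given $w\in\Sigma^n$, put $h=g(f',w)$. Choose a unit vector $y_j\in S_j$ and a unit linear form $\eta_j$ on $U_j$ with $|\eta_j(hy_j)|=\|B_j(h)\|$. By Lemma 1, the form $\psi_j(a)=\eta_j(hax_j')$ has norm at least $b\|B_j(h)\|$. Take $u_1$ from (7) and put $u=u_0u_1$. Since $f'\cdot u_1=f'$,

$$\|g(f,uw)x_j\|=\|h\,g(f',u_1)x_j'\|\ge b\|B_j(h)\|\qquad\text{for all }j.$$

The length of $u$ is at most a constant $\ell$. Let $w^*$ consist of the first $n$ letters of $uw$. It has three properties.

- At most $\ell$ bounded factors have been removed, so $\|g(f,w^*)x_j\|\ge b\|B_j(h)\|$ for all $j$.
- By Assumption 1(c), the probability of $w^*$ is at least $b$ times that of $w$.
- The map $w\mapsto w^*$ is at most $(\ell+1)|\Sigma|^\ell$-to-one. Indeed, $w$ is determined by $w^*$, by $|u|$, and by its own last $\min(n,|u|)$ letters.

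Summing over $w$ proves (6). $\square$

**Lemma 3.** There are $C_0\ge0$ and nonnegative numbers $\varepsilon_n\to0$, depending only on the plant matrices and the laws $\pi_e$, such that for all $e,n,f,\theta$ and unit vectors $x_j\in U_j$,

$$\mathbb E_e\prod_j\|g(f,w)x_j\|^{2\theta_j}\ge \exp(nP_e(\theta)-C_0),\qquad Z_n(e,\theta)\le \exp(nP_e(\theta)+C_0),\tag{8}$$

$$\mathbb E_e\log\|g(f,w)x_j\|^2\ge n(\chi_{e,j}-\varepsilon_n),\qquad Y_n(e,j)\le n(\chi_{e,j}+\varepsilon_n).\tag{9}$$

Moreover, $\sum_j\theta_j\chi_{e,j}\le P_e(\theta)$.

**Proof.** Apply (6) with $\varphi(t)=\prod_jt_j^{2\theta_j}$. The first expectation in (8) is at least $b^3Z_n\ge b^3\exp(nP_e(\theta))$.

Let $\underline Z_n$ be the minimum of this expectation over $f$ and unit vectors $x_j\in S_j$. The spaces $S_j$ are invariant, so $\underline Z_n^{\,k}\le\underline Z_{nk}\le Z_{nk}$. Letting $k\to\infty$ gives $b^3Z_n\le\underline Z_n\le\exp(nP_e(\theta))$. This proves (8).

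The second inequality in (9) follows from (3). For the first, fix $e$ and $j$, and let $\underline Y_n$ be the minimum of $\mathbb E_e\log\|g(f,w)x\|^2$ over $f$ and unit $x\in U_j$. This sequence is superadditive, so $\underline Y_n/n$ has a limit $y$. We must show that $y\ge\chi_{e,j}$.

Consider the Feller chain $(f,[x])\mapsto(f\cdot\sigma,[g(f,\sigma)x])$, with $\sigma\sim\pi_e$, on the product of $F$ and the projective space of $U_j$. This space is compact, and the expected increment of $\log\|x\|^2$ is continuous on it. Start the chain at a minimizer for $\underline Y_n$ and average the laws of its first $n$ states. A weak limit of these averages is a stationary law with mean increment $y$. Some ergodic stationary law then has mean increment $y'\le y$. By Birkhoff's theorem, there is a starting point $(f,x)$ for which

$$n^{-1}\log\|g(f,w)x\|^2\to y'\quad\text{almost surely}.\tag{10}$$

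Now let $f'$ attain $Y_n$. The variable $n^{-1}\log\|B_j(g(f',w))\|^2$ has mean at least $\chi_{e,j}$, and its absolute value is at most a constant $D$. For $\epsilon>0$, it is therefore at least $\chi_{e,j}-\epsilon$ with probability at least $\epsilon/(2D+\epsilon)$. Applying (6) to an indicator function gives, for every $n$,

$$\mathbb P\big\{\|g(f,w)x\|^2\ge b^2\exp(n(\chi_{e,j}-\epsilon))\big\}\ge \frac{b\,\epsilon}{2D+\epsilon}.$$

Together with (10), this yields $y'\ge\chi_{e,j}-\epsilon$. Since $\epsilon$ is arbitrary, (9) follows.

Finally, take $x_j\in S_j$. Jensen's inequality and (9) give $\log Z_n\ge n(\sum_j\theta_j\chi_{e,j}-\varepsilon_n)$. Divide by $n$ and let $n\to\infty$. $\square$

### 3.3 Limits on every policy

**Theorem 1.** Under Assumption 1, if a policy achieves $\rho$, then $\Delta\le C_0/\tau$ and the cost of the policy is at least $L(\varepsilon_\tau)$.

**Proof.** Take zero noise. Choose real initial states whose images $\hat x_j(0)$ in all the $U_j$ are nonzero. This only excludes finitely many proper real subspaces. Put $\hat x_j(k)=g(f_0,w)\hat x_j(0)$, where $w$ consists of the first $\tau k$ outcomes. This vector is the image of $T_{f_0\cdot w}^{-1}x_{i(j)}(\tau k)$ in $U_j$, so (2) gives

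$$\mathbb E\|\hat x_j(k)\|^2\le C\exp(\tau kr_j).\tag{11}$$

Fix $\theta$, and let $\bar P$ be the minimum cycle mean for the weights $P_e(\theta)$. Apply (8) with $n=\tau$, conditionally on the history and the chosen edge. It shows that

$$\prod_j\|\hat x_j(K)\|^{2\theta_j}\,\exp\Big(KC_0-\tau\sum_{k<K}P_{e_k}(\theta)\Big)$$

is a positive submartingale. Every walk decomposes into simple cycles and fewer than $|\mathcal V|$ further edges, so $\sum_{k<K}P_{e_k}(\theta)\ge K\bar P-C$. By Hölder's inequality and (11),

$$b\exp\big(K(\tau\bar P-C_0)\big)\le\mathbb E\prod_j\|\hat x_j(K)\|^{2\theta_j}\le C\exp\Big(\tau K\sum_j\theta_jr_j\Big).$$

Letting $K\to\infty$ proves the first claim.

Next, let $\mu^K$ be the vector of expected edge frequencies in the first $K$ moves. By (9), Jensen's inequality and (11),

$$\tau K\Big(\sum_e\mu^K_e\chi_{e,j}-\varepsilon_\tau\Big)-C\le\mathbb E\log\|\hat x_j(K)\|^2\le\tau Kr_j+C .$$

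Every limit point of $\mu^K$ lies in $\mathcal M$ and is therefore feasible for $L(\varepsilon_\tau)$. This proves the second claim. $\square$

## 4. Infinite-horizon feedback controller design

### 4.1 Construction of the policy

The policy operates in epochs. In each epoch the MAS follows a closed walk of $n$ edges starting at $\alpha_0$. It normally uses a cheap *nominal* walk, and it switches to a *rescue* walk after an unfavorable run of outcomes.

Closed walks can approximate any $\mu\in\mathcal M$. Fix a closed walk through all vertices, and let $M$ be a common multiple of its length and the lengths of all simple cycles. Let $n=Mt$, and write $\mu$ as a mixture of simple cycles with coefficients $p_{\mathcal C}$. Take $\lfloor(t-1)p_{\mathcal C}\rfloor M/|\mathcal C|$ copies of each $\mathcal C$. The remaining length is a bounded positive multiple of $M$. Fill it with copies of the fixed walk and splice in the cycles. The resulting walk $\mathcal W(\mu)$ uses each edge $n\mu_e+O(1)$ times, uniformly in $\mu$.

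For an epoch with initial coset $f$ and outcome word $w$, define the normalized gains

$$a_j=\exp(-n\tau r_j)\,\|B_j(g(f,w))\|^2 .\tag{12}$$

If the walk has edges $e_1,\dots,e_n$, submultiplicativity and Lemma 3 give

$$\log\mathbb E\prod_ja_j^{\theta_j}\le\sum_{k=1}^n\Big(\tau P_{e_k}(\theta)+C_0-\tau\sum_j\theta_jr_j\Big),\qquad \mathbb E\log a_j\le\tau\sum_{k=1}^n(\chi_{e_k,j}+\varepsilon_\tau-r_j).\tag{13}$$

Suppose that $\Delta<-C_0/\tau$. Let $\mu^\theta$ be uniform on a minimum-mean cycle for the weights $P_e(\theta)$. For all sufficiently large $n$, uniformly in $\theta$ and $f$,

$$\mathbb E\prod_ja_j^{\theta_j}\le \exp(-2)\qquad\text{on the walk }\mathcal W(\mu^\theta).\tag{14}$$

Fix such an $n$. The gains take finitely many positive values, so $|\log a_j|\le D$ for some $D$. Put $s=1/(D^2+2m)$. Then $s\le1/2$ and $sD\le1$.

**Algorithm 1: Acknowledgment-driven motion**

*Input:* a nominal closed walk of $n$ edges and a threshold $H\ge s^{-2}$.

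1. Set $f\leftarrow f_0$ and $z_j\leftarrow1$ for all $j$.
2. Compute $\zeta=\sum_jz_j$ and $\theta=z/\zeta$.
3. If $\zeta\le H$, follow the nominal walk. Otherwise follow the rescue walk $\mathcal W(\mu^\theta)$.
4. From the observed word $w$, compute the gains (12).
5. Set $z_j\leftarrow a_j^sz_j+s^2\zeta+1$ for all $j$ and $f\leftarrow f\cdot w$. Return to Line 2.

**Theorem 2.** Let Assumption 1 hold and let $\Delta<-C_0/\tau$.

- (i) Algorithm 1 achieves $\rho$ for every nominal walk and every $H\ge s^{-2}$.
- (ii) Suppose that $\mu\in\mathcal M$ satisfies $\sum_e\mu_e\chi_{e,j}<r_j-\varepsilon_\tau$ for all $j$. For every $\epsilon>0$, the parameters can be chosen so that the cost is at most $\sum_e\mu_ec_e+\epsilon$.

**Proof.** Index epochs by $k$, put $V=\zeta^{1/s}$, and use a prime for the value after one update. Let $X=\sum_j\theta_j\log a_j$. If $\zeta\ge s^{-2}$, then $\zeta'/\zeta\le\sum_j\theta_ja_j^s+2ms^2$. We use $\log t\le t-1$, together with $\exp(t)\le1+t+t^2$ for $|t|\le1$, to obtain

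$$\log(V'/V)\le X+s(D^2+2m)=X+1.\tag{15}$$

(i) In a rescue epoch, (14) and (15) show that the conditional mean of $V'$ is at most $\exp(-1)V$. In a nominal epoch, $V'$ is bounded by a constant depending on $H$. Hence

$$\sup_k\mathbb E\,V(k)<\infty.\tag{16}$$

It remains to compare $V$ with the plants, including the couplings between modes. Fix a loop $i$. Let $N(k)$ be the restriction of $\rho_i^{-n\tau/2}g(f,w)$ to this loop in epoch $k$, written in the triangular basis. It takes finitely many values. Rescaling the coordinates of each block by a scalar leaves the diagonal blocks unchanged. By such a rescaling, we may arrange that every off-diagonal block satisfies $\|N_{jj'}(k)\|^{2s}\le s^2$.

Let $v(k_0)$ have blocks of norm at most one, and put $v(k+1)=N(k)v(k)$. Since $t\mapsto t^{2s}$ is subadditive,

$$\|v_j(k+1)\|^{2s}\le a_j^s\|v_j(k)\|^{2s}+s^2\sum_{j'}\|v_{j'}(k)\|^{2s}.$$

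As $z_j(k_0)\ge1$, induction gives $\|v_j(k)\|^{2s}\le z_j(k)$ for all $k\ge k_0$. Therefore $\|N(k-1)\cdots N(k_0)\|^2\le CV(k)$.

The matrices $T_f$ and the incomplete epochs at either end contribute bounded factors. By (16), the transition matrix of (1) satisfies

$$\mathbb E\|\Phi_i(l,l')\|^2\le C\rho_i^{\,l-l'}\qquad(l\ge l').\tag{17}$$

Under an acknowledgment policy, the outcomes are independent of the noise. All cross terms therefore vanish in the second moment of

$$x_i(l)=\Phi_i(l,0)x_i(0)+\sum_{l'<l}\Phi_i(l,l'+1)\xi_i(l').$$

Summing (17) gives (2).

(ii) Use $\mathcal W(\mu)$ as the nominal walk. By (13), we can choose $n$ so large that (14) holds, this walk has $\mathbb E\log a_j\le-2$ for every $j$, and its mean cost is at most $\sum_e\mu_ec_e+\epsilon/2$.

The conditional mean of $X$ is now at most $-2$ in both kinds of epoch. For a rescue epoch, this follows from (14) and Jensen's inequality. Put $\eta=1/(2(D+1)^2)$. Whenever $\zeta\ge s^{-2}$, (15) bounds the conditional mean of $(V'/V)^\eta$ by

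$$1-\eta+\eta^2(D+1)^2=1-\eta/2 .$$

When $\zeta<s^{-2}$, $V'$ is bounded independently of $H$. Thus $\sup_k\mathbb E\,V(k)^\eta\le C$ with $C$ independent of $H$. By Markov's inequality, each epoch is a rescue epoch with probability at most $CH^{-\eta/s}$. For large $H$, rescue epochs add at most $\epsilon/2$ to the cost. $\square$

### 4.2 Optimal cost

**Theorem 3.** Let Assumption 1 hold and let $\Delta<-C_0/\tau$. Then $L(0)$ is finite, and both $J=J^*$ and $J=J^*_{\rm ack}$ satisfy

$$|J-L(0)|\le\frac{\varepsilon_\tau}{|\Delta|}\Big(\max_ec_e-\min_ec_e\Big).\tag{18}$$

**Proof.** By the last claim of Lemma 3, every $\theta\in\Theta$ satisfies

$$\min_{\mu\in\mathcal M}\sum_j\theta_j\Big(\sum_e\mu_e\chi_{e,j}-r_j\Big)\le\Delta .$$

The bilinear minimax theorem shows that $L(\Delta)$ is feasible. Hence $L$ is convex and nonincreasing on $[\Delta,\infty)$, with values between $\min_ec_e$ and $\max_ec_e$. By Theorem 2(i), $J$ lies in the same interval. This proves (18) when $\varepsilon_\tau\ge|\Delta|$.

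Otherwise, Theorems 1 and 2(ii) give

$$L(\varepsilon_\tau)\le J^*\le J^*_{\rm ack}\le L(-t)\qquad\text{for }\varepsilon_\tau<t\le|\Delta|.$$

By convexity, both $L(-t)-L(0)$ and $L(0)-L(\varepsilon_\tau)$ are at most $t\,(L(\Delta)-L(0))/|\Delta|$. Let $t\downarrow\varepsilon_\tau$. $\square$

The nominal walk controls typical trajectories and determines the cost. The rescue walks control the rare trajectories that determine second moments, and they can be used arbitrarily seldom. The price is paid in the constant $C$ of (2), for which our bound grows with $H$ and $\tau$.

**Corollary 1.** Assume only parts (a) and (b) of Assumption 1, and let each pair $A_{c,i},A_{o,i}$ be simultaneously diagonalizable over $\mathbb C$. Take the common eigencoordinates as modes, and let $\beta_{j,\sigma}$ be the multiplier of coordinate $j$ under outcome $\sigma$. In (4) and (5), use

$$P_e(\theta)=\log\sum_\sigma\pi_e(\sigma)\prod_j|\beta_{j,\sigma}|^{2\theta_j},\qquad\chi_{e,j}=\sum_\sigma\pi_e(\sigma)\log|\beta_{j,\sigma}|^2 .$$

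Then, for every $\tau$, the rates $\rho$ are not achievable if $\Delta>0$. If $\Delta<0$, they are achievable and $J^*=J^*_{\rm ack}=L(0)$.

**Proof.** Replace $F$ by a single point and $g(f,w)$ by $A_w$. Let $U_j=S_j$ be the $j$th coordinate. Then (8) and (9) hold with $C_0=\varepsilon_n=0$, and the last claim of Lemma 3 is Jensen's inequality. The proofs of Theorems 1–3 use Assumption 1(c) only through Lemma 3, so they apply unchanged. $\square$

Corollary 1 covers the co-design of scheduling and motion. Replace each edge by a path of $\tau$ single-slot steps, and give each step one parallel edge for each of finitely many scheduling or power decisions. Then apply the corollary to this graph with one slot per edge. Silencing a sensor is permitted, because the supports may now differ.

## 5. Undecidability at a fixed time-scale ratio

For general matrices, the criterion above leaves a margin. We now show that no computable criterion removes it. Notation introduced in this section is local to it.

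By the Novikov–Boone theorem [15, Chapter 12], there is a finitely presented group $Q=\langle X\mid\mathcal R\rangle$ for which no algorithm decides whether a given word $v$ equals $1$.

**Lemma 4.** There are an integer $h$ and an algorithm with the following property. Given $v$ and an integer $R\ge1$, it outputs a list $g_1,\dots,g_h\in SL_6(\mathbb Z)$, closed under inversion, and positive rationals $\omega_1,\dots,\omega_h$. For a word $y=s_1\cdots s_t$, write $g_y=g_{s_t}\cdots g_{s_1}$ and $\omega_y=\prod_p\omega_{s_p}$.

- (i) If $v=1$ in $Q$, some nonempty $y$ has $g_y=I$ and $\omega_y\le2^{-R|y|/3}$.
- (ii) If $v\ne1$ in $Q$, every $y$ has $\omega_y\|g_y\mathbf 1\|_\infty\ge1$, where $\mathbf 1$ is the all-ones vector.

**Proof.** In $\tilde Q=Q*\langle z\rangle$, put $v_1=vzvz^{-1}$ and $v_2=z^2v_1z^{-2}$. If $v=1$, both are trivial. The subgroups $z^kQz^{-k}$ generate their free product. So if $v\ne1$, the elements $v_1,v_2$ have infinite order and lie in different free factors of that product, and they freely generate a free group.

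Let $\mathbb F$ be the free group on $X\cup\{z,a\}$. In $\mathbb F^3$, list the following elements and their inverses:

$$(x,x,x)\ \ (x\in X\cup\{z\}),\qquad(r,1,1),\ (1,r,1)\ \ (r\in\mathcal R),$$

$$\mathbf a=(a^{3R},a^{3R},a^{3R}),\qquad\mathbf b=(v_1a^{3R}v_1^{-1},\,v_2a^{3R}v_2^{-1},\,a^{3R}).$$

Give $\mathbf b$ the weight $2^{-R}$, give $\mathbf b^{-1}$ the weight $2^{2R}$, and give all other entries the weight $1$.

To obtain matrices, let $U=\left(\begin{smallmatrix}1&3\\0&1\end{smallmatrix}\right)$ and send the $p$th free generator to $U^p(U^\top)^p$. A reduced word $u$ becomes an alternating product of at least $|u|$ nonzero powers of $U$ and $U^\top$. A nonzero power of $U$ sends a vector with $|x_2|\ge|x_1|$ to one with $|x_1'|\ge2|x_2|$ and $x_2'=x_2$. The symmetric statement holds for $U^\top$. Thus $u$ sends $(1,1)^\top$ to a vector of sup norm at least $2^{|u|}$. Represent $\mathbb F^3$ by three such diagonal blocks.

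(i) If $v=1$, then $v_1$ and $v_2$ are products of conjugates of relators and their inverses. Hence $\mathbf m=(v_1,v_2,1)$ is a product of listed elements of weight $1$. We have $\mathbf b^n\mathbf m\,\mathbf a^{-n}\mathbf m^{-1}=1$. This product has weight $2^{-Rn}$, and its length is at most $3n$ for large $n$.

(ii) We use the usual paradoxical decomposition of a free group. Choose representatives of the left cosets of $\langle v_1,v_2\rangle$ in $\tilde Q$. Write $\gamma\in\tilde Q$ as a representative times a reduced word in $v_1,v_2$. For $i=1,2$, let $\phi_i(\gamma)=1$ if this word ends in the letter $v_i$ with exponent $+1$, and let $\phi_i(\gamma)=0$ otherwise. Put $\phi_3=-\phi_1-\phi_2$. Then $|\phi_i|\le1$ for $i=1,2,3$.

The difference $\phi_i(\gamma v_i)-\phi_i(\gamma)$ is $0$ if the word ends in $v_i^{\pm1}$, and it is $1$ otherwise. Therefore

$$\phi_1(\gamma v_1)+\phi_2(\gamma v_2)+\phi_3(\gamma)\in\{1,2\}.\tag{19}$$

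Map $\mathbb F$ to $\tilde Q$ by sending $a$ to $1$. For $u\in\mathbb F$, let $\psi_i(u)$ be the sum, over all occurrences of $a^{\pm1}$ in $u$, of $\pm\phi_i$ evaluated at the image of the preceding prefix. Free cancellation does not change this sum, so $|\psi_i(u)|\le|u|$.

Put $\Psi(u_1,u_2,u_3)=\sum_i\psi_i(u_i)$. The three coordinates of any product of listed elements have the same image in $\tilde Q$. By (19), right multiplication by $\mathbf b$ increases $\Psi$ by at least $3R$, and right multiplication by $\mathbf b^{-1}$ decreases it by at most $6R$. The other entries leave it unchanged. For $\mathbf a^{\pm1}$, this is because $\phi_1+\phi_2+\phi_3=0$.

Thus a product of weight $\omega$ has $\Psi\ge-3\log_2\omega$. One of its coordinates has length at least $-\log_2\omega$, which proves (ii). $\square$

**Theorem 4.** Fix any $\tau\ge1$. There are a strongly connected graph $G$ and a dimension $d$ for which the following problem is undecidable. The input is one loop with invertible rational $d\times d$ matrices $A_c,A_o$, where $A_c$ is Schur stable, together with a rational delivery probability in $(0,1)$ for each vertex. It is promised that one of the following holds, and the task is to decide which.

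- (Y) An acknowledgment policy achieves $\rho=1/2$.
- (N) From some initial state, with zero noise, every policy has $\mathbb E\|x(l)\|^2\ge2^l$ for infinitely many $l$.

**Proof.** Put $\Lambda=(h+3)\tau$ and apply Lemma 4 to $v$ with $R=6\Lambda$. Put $\beta=2^{-2\Lambda}$, and choose an integer $\Gamma\ge\max_s\max(\|g_s\|,\omega_s/\beta)$. Set $\eta=\beta/\Gamma^6$ and $\kappa=\eta^{-(h+1)}$. Choose a rational $\delta\in(0,1/2]$ with

$$\Lambda\delta(\kappa\Gamma^2)^{2\Lambda}\le\beta^2.\tag{20}$$

*The plant.* The state consists of $(h+1)\tau$ registers, each a copy of $\mathbb R^6$. For $0\le s\le h$, *station* $s$ consists of registers $s\tau,\dots,s\tau+\tau-1$.

The matrix $M_1$ shifts the contents of all registers cyclically by one place and multiplies them by $\eta^2$. The matrix $M_0$ multiplies register $0$ by $\kappa$ and fixes the other registers of station $0$. Within each station $s\ge1$, it permutes the $\tau$ registers cyclically and multiplies the content leaving register $s\tau$ by $\omega_sg_s$. We say that this content *reads* the letter $s$. Thus $M_0^\tau$ acts as $\omega_sg_s$ on every register of station $s$.

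Set $A_c=2M_1$ and $A_o=2M_0$. Both are invertible, and $A_c$ has spectral radius $2\eta^2<1$.

*The graph.* It consists of $h$ cycles that share only the vertex $\alpha_0$. Cycle $s$ has $h+3$ edges, labeled in order by the binary string $0\,0\,1^s\,0\,1^{h+1-s}$. In each slot, the outcome equals the current label with probability $1-\delta$. Edges with the same tail have the same label, so the delivery probability depends only on the vertex.

Call one traversal of a cycle a *round*. It lasts $\Lambda$ slots. A round is *clean* if every outcome equals its label. Since $\eta^{2(h+1)\tau}\kappa^{2\tau}=1$, a clean round on cycle $s$ acts through $M_0,M_1$ as follows.

- The content of register $0$ returns there, multiplied by exactly $\omega_sg_s$.
- Every other content reads at most three letters. It receives the factor $\kappa$ at most $\tau$ times, so its factors $\eta^2$ and $\kappa$ have product at most $\kappa^{-\tau}\le\eta$.

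*The case $v\ne1$.* Start with $\mathbf 1$ in register $0$ and zero elsewhere. Let $l$ be a multiple of $\Lambda$. Under any policy, all rounds up to slot $l$ are clean with probability $(1-\delta)^l\ge2^{-l}$. On this event, Lemma 4(ii) gives $\|x(l)\|^2\ge4^l$. Hence (N) holds.

*The case $v=1$.* Take $y$ from Lemma 4(i). For each content, keep a pointer $t$ into the periodic word $yyy\cdots$ and a stack of letters. Initially $t=0$ and the stack is empty. We maintain the following invariant: the product of the matrices $g_s$ read by the content equals the product for the first $t$ letters of $yyy\cdots$, followed by the stacked letters from bottom to top.

At the start of a round, consider the content in register $0$, which is known from past outcomes. If its stack is nonempty, choose the cycle of the inverse of its top letter. Otherwise choose the cycle of its next letter of $yyy\cdots$. If the round is clean, pop its stack or advance its pointer, respectively. All other letters read, including all letters read in an unclean round, are pushed onto the stacks of the contents that read them.

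For a given content, let $W$ be the product of all scalars $\eta^2,\kappa,\omega_s$ it has received. Let $p$ be its stack height, and let $\Omega(t)$ be the weight of the first $t$ letters of $yyy\cdots$. Define

$$Y=W\,\Gamma^p\beta^t/\Omega(t).$$

Since $g_y=I$ and $\omega_y\le\beta^{|y|}$, the total matrix applied to this content by $M_0,M_1$ has norm at most $C_yY$, for a constant $C_y$.

Advancing the pointer multiplies $Y$ by $\beta$. Popping multiplies it by $\omega_s/\Gamma\le\beta$, and pushing multiplies it by $\omega_s\Gamma\le\Gamma^2$. Since $\eta\Gamma^6=\beta$, a clean round multiplies $Y$ by at most $\beta$ for every content. An unclean round has conditional probability at most $\Lambda\delta$ and multiplies $Y$ by at most $(\kappa\Gamma^2)^\Lambda$. By (20), each round multiplies $\mathbb EY^2$ by at most $2\beta^2$.

Summing over contents and restoring the factor $2$ per slot gives

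$$\mathbb E\|\Phi(k\Lambda,0)\|^2\le C(2\beta^24^\Lambda)^k=C\,2^{(1-2\Lambda)k}.$$

For some $k_0$, this is at most $2^{-k_0\Lambda}$. Restart the policy every $k_0$ rounds. The transition matrices of these periods are independent and identically distributed, so (17) holds with $\rho=1/2$. As in Theorem 2, this gives (2), and hence (Y).

The instance is computable from $v$, while $G$ and $d=6(h+1)\tau$ do not depend on $v$. An algorithm distinguishing (Y) from (N) would therefore solve the word problem of $Q$. $\square$

These instances satisfy Assumption 1. They also fit the finite-field model of [18] with a single agent: take $\alpha(k+1)=\alpha(k)+u(k)$ modulo a prime at least $|\mathcal V|$, and encode $G$ in the state and input constraints.

## 6. An illustrative example

Two scalar loops have $A_{o,i}=1.5$ and $A_{c,i}=0.15$. One vehicle occupies Cell 1 or Cell 2 and may stay or switch at each move. The cost per slot is $1$ in Cell 1 and $0$ in Cell 2.

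In Cell $i$, the vehicle shadows sensor $i$. That sensor finds its channel good enough to transmit with probability $0.2$, and the other sensor independently does so with probability $0.8$. A packet is delivered exactly when it is sent alone. The delivery probability is thus $0.04$ for the shadowed loop and $0.64$ for the other.

*Input sequences.* In each slot, the second moment of the shadowed loop is multiplied by $2.1609$, and that of the other loop by $0.8244$. No cell satisfies the Lyapunov requirement of [18]. Moreover, under every fixed input sequence, the product of the two noise-free second moments grows by a factor greater than $1.78$ per slot. No such sequence stabilizes both loops.

*Feedback.* Write $\theta=(t,1-t)$. By symmetry, it suffices to consider $t\ge1/2$. A minimum-mean cycle is then the self-loop at Cell 2, whose weight satisfies

$$\exp P(\theta)=2.25\,\big(0.32+0.64\cdot100^{-t}+0.04\cdot100^{-(1-t)}\big).$$

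This function is convex in $t$. It equals $0.873$ at $t=1/2$ and $0.8244$ at $t=1$. For a common rate $\rho_1=\rho_2=\rho$, we obtain $\Delta=\log(0.873/\rho)$. By Corollary 1, every $\rho\in(0.873,1)$ is achievable and no $\rho<0.873$ is, however slowly the vehicle moves.

*Cost.* Take $\rho=0.95$. The constraints of (5) require each loop to have an average delivery probability of at least $\log(2.25/0.95)/\log100\approx0.1872$. If the vehicle spends a fraction $p$ of its time in Cell 1, these averages are $0.64-0.6p$ and $0.04+0.6p$. Hence $J^*\approx0.245$ for every $\tau$.

## 7. Conclusion

Under Assumption 1, the closed-loop problem for slow agents separates into two graph problems. Minimum-mean cycles weighted by joint moment exponents determine feasibility up to $O(1/\tau)$. A linear program in almost-sure exponents determines the limiting cost when feasibility is strict. Acknowledgments suffice for both. The margin and the error vanish for simultaneously diagonalizable pairs, whereas general feasibility is undecidable at every fixed $\tau$.

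The results do not cover singular plant matrices or the boundary $\Delta=0$. We have also not bounded the rate at which $\varepsilon_\tau$ vanishes, or the complexity of evaluating (3) and (4). A further question is the optimal tradeoff between the excess cost and the constant in (2).
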